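\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{{\rm D}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Crit}{Crit}

\begin{document}

\title{A Sard theorem for generalized equations over arbitrary convex cones:
prevalence of error bounds with applications to optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
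\maketitle

\begin{abstract}
Error bounds for a generalized equation $F(x)\subseteq C$ are usually derived
from a regularity hypothesis. This paper shows that, for smooth data, they hold
at almost every right-hand side, whatever the set of scenarios defining $F$
and whatever the solid convex cone $C$. The main result is a Sard theorem. If $f$
is a $C^n$ mapping from $\R^n$ into a Banach space, then the vectors $y$ for
which Robinson's constraint qualification fails at some solution of
$f(x)-y\in C$ form a Haar null set. In finite dimensions the theorem holds for
every closed convex set, under exactly the smoothness assumed by Morse and Sard.
No definability or stratifiability is required. A quantitative version gives a
tail estimate for the error bound constant that is independent of the cone and
of the number of constraints. Applications to multiplier rules in semi-infinite
programming and to exact penalization are given.
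\end{abstract}


\section{Introduction}

The local theory of nonlinear equations rests on theorems of two kinds. Those of
the first kind, such as the Lyusternik--Graves theorem, turn a regularity
hypothesis into an estimate of the distance from the solution set. Those of the
second kind, due to Morse and Sard \cite{Mors39,Sard42}, say that for almost every
right-hand side the hypothesis holds at every solution. Variational analysis has
carried the first kind much further than the second. A case in point is the
generalized equation
$$
  \hbox{find $x\in X$ such that $F(x)\subseteq C$},   \leqno ({\rm GE})
$$
where $F$ is set-valued and $C$ is a closed convex cone. Uderzo \cite{Uder19}
introduced a regularity hypothesis for it, called metric $C$-increase. Under this
hypothesis he bounded the distance from the solution set $\Sol(F,C)$ by a multiple of
the excess $\exc(F(x),C)=\sup_{v\in F(x)}\dist(v,C)$.

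The present paper supplies a theorem of the second kind for $({\rm GE})$. Let $X$ be
an open subset of $\R^n$ and let the values of $F$ be described by a set $\Omega$ of
scenarios. A right-hand side is a function $b$ on $\Omega$, and it defines the
mapping
\begin{equation}\label{eq:Fb}
  F_b(x)=\{g(\omega,x)-b(\omega):\ \omega\in\Omega\}.
\end{equation}
If $g(\cdot,x)$ is regarded as a point in a space of functions, the inclusion
$F_b(x)\subseteq C$ takes the form
\begin{equation}\label{eq:cone}
  f(x)-y\in C,
\end{equation}
where $f$ maps $X$ into a Banach space $\Y$ and $C$ now denotes a closed convex
subset of $\Y$. Call $y$ \emph{critical}, and write $y\in\Crit(f,C)$, if there are a
solution $x$ of \eqref{eq:cone} and a nonzero normal $\lambda\in N_C(f(x)-y)$ such
that $\lambda\circ\D f(x)=0$. When $C$ has nonempty interior or $\Y$ is
finite-dimensional, $y$ is noncritical exactly when Robinson's constraint
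qualification
$$
  0\in{\rm int}\,\big(f(x)-y+\D f(x)\R^n-C\big)
$$
holds at every solution (see \cite{Robi76} and \cite[Section 2.3]{BonSha00}). The
question is whether $\Crit(f,C)$ is negligible. The next example shows why it has to
be asked with no structural assumption on $C$.

\begin{example}
(i) A semi-infinite system $g(\omega,x)\le b(\omega)$, $\omega\in\Omega$, has the form
\eqref{eq:cone}, with $C$ the cone of nonpositive functions on $\Omega$. Often $\Omega$
is only known to be compact, and $g$ and $b$ are only continuous in $\omega$.

(ii) Under additive uncertainty one has $F(x)=f(x)+\Omega$, with
$\Omega\subseteq\R^m$. Then $({\rm GE})$ reads
$f(x)\in\bigcap_{\omega\in\Omega}(C-\omega)$. This convex set need not be
semialgebraic or stratifiable, even when $C$ is the Lorentz cone.

(iii) A constraint $\gamma(f(x)-y)\le t$, with $\gamma$ a convex risk functional,
has the form \eqref{eq:cone}, with $C$ the epigraph of $\gamma$.
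\end{example}

The answer given below has three parts.

\begin{enumerate}
\item If $f$ is of class $C^n$, then $\Crit(f,C)$ is Haar null and meagre. This holds
for every closed convex cone with nonempty interior in any Banach space, and for
every closed convex set in a separable one (Theorem \ref{thm:sard}). For a cone with
nonempty interior it follows that, for almost every $b$, the inclusion
$F_b(x)\subseteq C$ has a linear error bound around each solution (Theorem \ref{thm:GE}).
\item In $\R^m$ the set $\Crit(f,C)$ is Lebesgue null for every closed convex set
$C$, under the same smoothness as in the theorems of Morse and Sard
(Theorem \ref{thm:fin}). These theorems are special cases, so the order of
smoothness cannot be lowered.
\item If $f$ has H\"older smoothness $s>n$, then after a small random perturbation of
$y$ the error bound constant exceeds $1/\tau$ somewhere in a given cube with probability
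at most $c\,\tau^{(s-n)/(s-1)-\delta}$, for any $\delta>0$. The constant $c$ does not
depend on $\Y$, $C$ or $\Omega$ (Theorem \ref{thm:tail}).
\end{enumerate}

Earlier results of this type need a smooth structure on $C$ or on $\Omega$.
Spingarn and Rockafellar \cite{SpiRoc79} treated finitely many inequalities by
applying Sard's theorem to each set of active constraints. Ioffe \cite{Ioff07}
proved a Sard theorem for tame set-valued mappings, and generic qualification
conditions for semialgebraic or definable programs were obtained in
\cite{DrIoLe16,BoHoPa18}. Barbet, Dambrine, Daniilidis and Rifford \cite{BDDR16}
treated semi-infinite systems whose index set is a manifold, or is stratified, and
whose data are smooth in the index too. The order of smoothness they need grows with
the dimension of the index set. Without such structure the critical set may contain
a whole segment in an interior direction of the cone (Example \ref{ex:whitney}), so
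one cannot argue along lines. In integral geometry, Fu, Pokorn\'y and Rataj
\cite{FuPoRa17} put very general sets of $\R^m$ in general position by almost every
rigid motion. In \eqref{eq:cone} only translations are available. For $n\ge3$,
statements 1 and 2 appear to be new even when $\Y=\R^m$ and $f$ is of class $C^\infty$.

The proof starts from Yomdin's scheme \cite{Yomd83}, in which $f$ is replaced by its
Taylor polynomials on small cubes. His estimate for the nearly critical values of a
polynomial fails after composition with a convex function. It is shown here that
the estimate is almost restored by averaging over translations in the span of the
Taylor coefficients. The dimension of this span is bounded independently of $\Y$,
and a single measure on $\Y$ can perform the averaging for all cubes at once.

The paper is arranged as follows. Section 2 collects tools from semialgebraic and
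convex geometry. Section 3 proves the averaged estimate and constructs the measure.
Section 4 contains the main results. Section 5 applies them to semi-infinite
programming and to exact penalization.


\section{Technical preliminaries}

Throughout, $X\subseteq\R^n$ is open, $n\ge1$, and $\Y$ is a real Banach space. The
closed unit ball is $\B$, the Euclidean norm is $|\cdot|$, the canonical basis vectors
are $\mathbf e_i$, and $\vol$ is Lebesgue outer measure. For a convex function $\psi$,
$$
 \partial_\ep\psi(z)=\{\mu:\ \psi(z')\ge\psi(z)+\langle\mu,z'-z\rangle-\ep
 \ \hbox{ for all }z'\},\qquad \partial\psi=\partial_0\psi .
$$
The letter $c$ denotes positive constants that may change from line to line, and
$O(\ep)$ denotes a quantity of norm at most $c\ep$.

A Borel set $E\subseteq\Y$ is \emph{Haar null} if some Radon probability measure on
$\Y$ vanishes on every translate of $E$. Subsets of such sets are also called Haar
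null, and their complements are called \emph{prevalent}. Haar null sets have empty
interior and are stable under countable unions. In $\R^m$ they are the Lebesgue null
sets \cite{Chri72,HuSaYo92}.

The \emph{complexity} of a semialgebraic set or function is a bound on the number of
variables and on the number and degrees of the polynomials describing it. No bound
on the coefficients is implied. The next remark lists the facts about such objects
that will be used. For (i) and (ii) see \cite{Drie98}.

\begin{remark}\label{rem:sa}
All bounds below depend only on the complexity of the data and on the integers involved.

(i) Objects defined by a fixed first-order formula from semialgebraic data are
semialgebraic of bounded complexity. A semialgebraic set-valued mapping has, on its
domain, a semialgebraic selection of bounded complexity.

(ii) A semialgebraic function on $\R^d$ is of class $C^q$ outside a closed
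semialgebraic null set $Z$ of bounded complexity. One may require that finitely many
given semialgebraic functions have constant sign on each component of
$\R^d\setminus Z$.

(iii) If $w:\R^d\to\R$ is semialgebraic and $Q$ is a cube of side $l$, then
\begin{equation}\label{eq:var}
  \int_{Q\cap\{|w|\le\eta\}}|\nabla w|\le c\,\eta\, l^{d-1},\qquad\eta>0.
\end{equation}
Indeed, each line parallel to an axis splits into boundedly many points and intervals
on which $w$ is smooth and monotone.

(iv) If $p$ is a polynomial of degree at most $k$ on $\R^n$, then
$\{p(u):\ u\in[0,1]^n,\ |\nabla p(u)|\le\ep\}$ is covered by $c(n,k)$ intervals of
length $\ep$. This is Yomdin's theorem (see \cite{Yomd83} and \cite[Ch. 1]{YomCom04}).
\end{remark}

A function $g:\R^d\to\R$ is called \emph{$L$-d.c.} if $g=g^+-g^-$, with $g^\pm$ convex
and $L$-Lipschitz.

\begin{remark}\label{rem:dc}
(i) If $H:\R^q\to\R$ is $L$-d.c. and $g_1,\dots,g_q$ are $M$-d.c., then
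$H(g_1,\dots,g_q)$ is $2qLM$-d.c. This is Hartman's theorem \cite{Hart59} with constants.
It holds because $H^\pm(g_1,\dots,g_q)+L\sum_i(g_i^++g_i^-)$ is a supremum of functions
$a_0+\sum_i[(L+a_i)g_i^++(L-a_i)g_i^-]$ with $|a_i|\le L$ for $i\ge1$.

(ii) If $H$ is $L$-d.c., so is $hH(\cdot/h)$ for every $h>0$.

(iii) The truncation $t\mapsto\max\{-h,\min\{t,h\}\}$ is $1$-d.c. On a box, a polynomial
agrees with a $c$-d.c. function. Hence a polynomial composed with the projection onto
a box is $c$-d.c.
\end{remark}

The first lemma covers the jets of a semialgebraic function by those of a few
d.c. functions. The derivative estimate in its proof is a standard device
(compare \cite{KurPaw97}).

\begin{lemma}\label{lem:approx}
Let $g:\R^d\to\R$ be semialgebraic, let $I=[-2,2]^d$, $L\ge1$ and $\delta\in(0,1]$. For every
$\eta\in(0,1]$ there are a set $E$ with $\vol E\le c\eta$ and a family $\mathcal G$ of at most
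$c\eta^{-\delta}$ functions, all $c$-d.c. and semialgebraic of complexity at most $c$, with
the following property. If $g$ is differentiable at $\mu\in I\setminus E$ and
$|\nabla g(\mu)|\le L$, then some $\tilde g\in\mathcal G$ is differentiable at $\mu$ and
$$
  |g(\mu)-\tilde g(\mu)|\le c\eta,\qquad |\nabla g(\mu)-\nabla\tilde g(\mu)|\le c\eta .
$$
The constant $c$ depends only on $d$, $L$, $\delta$ and the complexity of $g$.
\end{lemma}

\begin{proof}
It is enough to approximate the values. Indeed, do so with $(\eta^3,\delta/3)$ in place
of $(\eta,\delta)$. By \eqref{eq:var}, for each $\tilde g$ the subset of $I$ on which
$|g-\tilde g|\le c\eta^3$ and $|\nabla(g-\tilde g)|>\eta$ has volume at most $c\eta^2$.
These sets, and the null sets where some $\tilde g$ is not differentiable, can be added to $E$.

The statement about values is proved by induction on $d$. For $d=0$ take
$\mathcal G=\{g\}$ and $E=\varnothing$. Let $d\ge1$ and fix an integer $q>2/\delta$. Choose
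$Z\supseteq\partial I$ as in Remark \ref{rem:sa}(ii), so that on each component of
$\R^d\setminus Z$ the function $g$ is $C^{q+1}$, and $|\nabla g|^2-L^2$ and all partial
derivatives of $g$ up to order $q+1$ have constant sign. Let $\rho(\mu)$ be the
distance from $\mu$ to $Z$ in the $\ell^1$ norm. Given $\mu\notin Z$, take a nearest point
of $Z$ and a coordinate $i$ in which it differs most from $\mu$. For a suitable sign,
\begin{equation}\label{eq:slope}
  \rho(\mu\pm s\mathbf e_i)=\rho(\mu)-s,\qquad 0\le s\le\rho(\mu)/d .
\end{equation}
Thus $|\nabla\rho|\ge1$ almost everywhere. By \eqref{eq:var}, the set $I\cap\{\rho\le\eta\}$
has volume at most $c\eta$. It is put into $E$.

Set $\tau=\eta^{1/q}/(4d)$. Consider the levels $a\in[\eta/2,2]$ that are integer powers of
$1+\tau$. There are at most $c\eta^{-\delta/2}$ of them. Given a level $a$ and an index $i$,
write $\mu=(\mu',\mu_i)$. The isolated points of $\{t:\rho(\mu',t)=a\}$, in increasing
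order, define boundedly many semialgebraic functions $\xi(\mu')$, which are set equal to $0$
outside their domains. For each triple $(a,i,\xi)$ put
$$
  h=\tau a,\qquad g_l(\mu')=g(\mu',\xi(\mu')+hl/q),\quad l=1,\dots,q.
$$
After adding a null set to $E$, one may assume that whenever $\mu'$ belongs to the domain
of some $\xi$, it is interior to that domain and $\xi$ is $C^1$ near $\mu'$.

Let $\mu\in I\setminus E$ satisfy $|\nabla g(\mu)|\le L$, and write $\rho_0=\rho(\mu)\in(\eta,2]$.
Choose $i$ as in \eqref{eq:slope} and a level with $a<\rho_0\le(1+\tau)a$. Then
$0<\rho_0-a\le h<\rho_0/(4d)$. So the segment in \eqref{eq:slope} meets the level $a$ at an
interior point. This point is $(\mu',\xi(\mu'))$ for one of the functions $\xi$, and
$|\mu_i-\xi(\mu')|\le h$. For $\mu''$ near $\mu'$, formula \eqref{eq:slope} gives
$$
 |\xi(\mu'')-\xi(\mu')|=|\rho(\mu',\xi(\mu''))-a|
 =|\rho(\mu',\xi(\mu''))-\rho(\mu'',\xi(\mu''))|\le\|\mu''-\mu'\|_1 .
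$$
The points $(\mu',t)$ with $|t-\mu_i|<\rho_0$ lie in one component of $\R^d\setminus Z$, on which
$|\nabla g|\le L$. Hence $\xi,g_1,\dots,g_q$ are differentiable at $\mu'$, with gradients
bounded by $2dL$, and $|g_l(\mu')-g_1(\mu')|\le Lh$.

On the interval $|t-\mu_i|<\rho_0$, the derivatives of $\varphi(t)=g(\mu',t)$ up to order $q$ are
monotone, and $|\varphi'|\le L$. A monotone derivative lies between the backward and the
forward difference quotient. Using this $q-1$ times, with step $\rho_0/(2q)$, one obtains
$|\varphi^{(q)}|\le c\rho_0^{1-q}$ for $|t-\mu_i|\le\rho_0/2$. Interpolation at the $q$ nodes
$\xi(\mu')+hl/q$ therefore recovers $\varphi(\mu_i)$ with error at most $ch^q\rho_0^{1-q}\le c\eta$.

Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials for the nodes $l/q$. Let $H$ be the
polynomial $(s,b)\mapsto\sum_l\ell_l(s)b_l$ composed with the projection onto
$[-1,1]\times[-L,L]^q$. Since $\sum_l\ell_l=1$,
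\begin{equation}\label{eq:interp}
 g(\mu)=g_1+hH\Big(\frac{\mu_i-\xi}{h},\frac{g_1-g_1}{h},\dots,\frac{g_q-g_1}{h}\Big)+O(\eta),
\end{equation}
where $\xi$ and $g_l$ are evaluated at $\mu'$. By Remark \ref{rem:dc}, the main term is a
$c$-d.c. function of $(\mu_i,\xi,g_1,\dots,g_q)$, with $c$ independent of $h$. In particular
it is $c$-Lipschitz.

Apply the inductive hypothesis to each of $\xi,g_1,\dots,g_q$, with parameters $2dL$,
$\eta^2$ and $\delta/(4(q+1))$. Substitute the approximants into \eqref{eq:interp} in all
possible ways. This gives at most $c\eta^{-\delta/2}$ functions for each triple $(a,i,\xi)$,
hence at most $c\eta^{-\delta}$ in all. They are $c$-d.c. and of bounded complexity. The new
exceptional sets have total volume at most $c\eta^{2-\delta/2}\le c\eta$.
\end{proof}

The second lemma concerns caps. For a compact convex set $A\subseteq\R^m$ write
$$
  A(\lambda,\ep)=\{z\in A:\ \langle\lambda,z\rangle\ge\max_A\langle\lambda,\cdot\rangle-\ep\}.
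$$
The lemma is a form of the cap covering argument of Ewald, Larman and Rogers
\cite{EwLaRo70}. That argument was applied to pairs of convex bodies and to d.c. functions
in \cite{PavZaj07,FuPoRa17}.

\begin{lemma}\label{lem:caps}
Let $A,A'\subseteq L\B$ be compact convex subsets of $\R^m$ and let $0<\ep\le L$. Then
$$
  \vol\bigcup_{|\lambda|\ge1}\big(A(\lambda,\ep)-A'(\lambda,\ep)\big)\le c(m,L)\,\ep .
$$
\end{lemma}

\begin{proof}
Let $K=A+A'+\ep\B$. For $w\in K$, let $M(w)=(K-w)\cap(w-K)$, a symmetric convex set.
Let $w'=w+\theta v$, with $v\in M(w)$ and $\theta\in[0,1]$. Then
$w'=(1-\theta)w+\theta(w+v)$ and $(1+\theta)w=w'+\theta(w-v)$. By convexity of $K$,
\begin{equation}\label{eq:mac}
  (1-\theta)M(w)\subseteq M(w')\subseteq(1+\theta)M(w).
\end{equation}
Call $(z,z')$ admissible if it belongs to $A(\lambda,\ep)\times A'(\lambda,\ep)$ for some
$|\lambda|\ge1$. In that case $w=z+z'$ is within $3\ep$ of a supporting hyperplane of $K$.
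So $w+M(w)$ lies within $6\ep$ of $\partial K$. Also $M(w)\supseteq\ep\B$. Choose a maximal,
necessarily finite, family of admissible pairs $(z_j,z_j')$ for which the sets
$w_j+\frac13M(w_j)$ are disjoint. Then $\sum_j\vol M(w_j)\le c\ep$.

Given any admissible $(z,z')$, the set $w+\frac13M(w)$ meets some $w_j+\frac13M(w_j)$. By
\eqref{eq:mac}, $M(w)\subseteq2M(w_j)$, and hence $w-w_j\in M(w_j)$. Again by \eqref{eq:mac},
the point $\bar w=(w+w_j)/2$ satisfies $M(\bar w)\subseteq\frac32M(w_j)$. The points $z+z_j'$ and
$z_j+z'$ of $K$ have midpoint $\bar w$. Therefore
$$
  (z-z')-(z_j-z'_j)\in2M(\bar w)\subseteq3M(w_j).
$$
So the sets $z_j-z_j'+3M(w_j)$ cover the union in the statement.
\end{proof}


\section{Nearly critical values of convex composite functions}

\begin{definition}
Let $f:X\to\Y$ be of class $C^1$ and let $\gamma:\Y\to\R$ be convex and Lipschitz. For $y\in\Y$ put
$$
  \phi_y(x)=\gamma(f(x)-y).
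$$
A \emph{critical pair} of $\phi_y$ is a pair $(x,\lambda)$ with $\lambda\in\partial\gamma(f(x)-y)$ and
$\lambda\circ\D f(x)=0$. The number $\phi_y(x)$ is then a \emph{critical value} of $\phi_y$.
\end{definition}

The model case is the mapping that lists all monomials. Fix $k\ge1$ and set
$$
  V(u)=(u^\alpha)_{1\le|\alpha|\le k}\in\R^N,\qquad p_\mu(u)=\langle\mu,V(u)\rangle,
  \qquad Q_0=[0,1]^n,\qquad W=[-1,1]^N .
$$

\begin{proposition}\label{pro:poly}
Let $\psi:\R^N\to\R$ be convex and $1$-Lipschitz, and let $\ep,\delta\in(0,1]$. Let $\Sigma$ be the
set of all $(a,t)\in W\times\R$ for which there are $u\in Q_0$ and $\bar\mu\in\R^N$ with
$$
 \bar\mu\in\partial_\ep\psi(V(u)-a),\qquad|\nabla p_{\bar\mu}(u)|\le\ep,\qquad|t-\psi(V(u)-a)|\le\ep .
$$
Then $\vol\Sigma\le c(n,k,\delta)\,\ep^{1-\delta}$.
\end{proposition}

\begin{proof}
One may assume that $\psi(0)=0$. Then $\Sigma$ is uniformly bounded, so one may also assume that
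$\ep$ is small. Note that $|\bar\mu|\le1$. Identify $(z,s)\in\R^{N+1}$ with the affine function
$\mu\mapsto\langle z,\mu\rangle+s$. Denote by
$$
  Jg(\mu)=\big(\nabla g(\mu),\,g(\mu)-\langle\nabla g(\mu),\mu\rangle\big)
$$
the affine function tangent to $g$ at $\mu$.

\emph{Step 1: the points $V(u)$ as jets.} Fix $c_0\ge1$ such that $|\nabla p_\mu(u)|\le c_0\ep$
whenever $u\in Q_0$, $|\nabla p_{\bar\mu}(u)|\le\ep$ and $\mu\in\bar\mu+[0,\ep]^N$. Put
$U(\mu)=\{u\in Q_0:|\nabla p_\mu(u)|\le c_0\ep\}$. By Remark \ref{rem:sa}(iv), $U(\mu)$ is the union
of boundedly many compact sets
$$
  U_j(\mu)=\{u\in U(\mu):\ s_j(\mu)\le p_\mu(u)\le s_j(\mu)+\ep\}.
$$
If $U_j(\mu)\ne\varnothing$, choose $u_{j0}(\mu),\dots,u_{jN}(\mu)$ in it so that each point of
$V(U_j(\mu))$ is an affine combination of the points $V(u_{ji}(\mu))$, with coefficients in $[-1,1]$.
The vertices of a simplex of maximal volume in the affine hull have this property, repeated
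if necessary. If $U_j(\mu)=\varnothing$, put $u_{ji}(\mu)=0$. By Remark \ref{rem:sa}(i), all the
functions $s_j$ and $u_{ji}$ can be taken semialgebraic, with complexity bounded independently of $\ep$.

Put $g_{ji}(\mu)=p_\mu(u_{ji}(\mu))$. For each $j$, let $v_{j1},\dots,v_{jM}$ be the list of all
differences $g_{ji}-g_{j0}$ and all components of the mappings $\ep u_{ji}$. Thus $|v_{jl}|\le\ep$.
Wherever $u_{ji}$ is differentiable,
\begin{equation}\label{eq:chain}
  \nabla g_{ji}(\mu)=V(u_{ji}(\mu))+\D u_{ji}(\mu)^\top\,\nabla p_\mu(u_{ji}(\mu)).
\end{equation}
Suppose that all the $u_{ji}$ are differentiable at $\mu$ and that $u\in U_j(\mu)$. Taking an affine
combination of the identities \eqref{eq:chain}, one finds numbers $\theta_l\in[-c_0,c_0]$ such that
$g_{j0}+\sum_l\theta_lv_{jl}$ has gradient $V(u)$ at $\mu$. Its value at $\mu$ is
$\langle\mu,V(u)\rangle+O(\ep)$. Hence
\begin{equation}\label{eq:jet}
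  (V(u),0)=J\Big(g_{j0}+\sum_l\theta_lv_{jl}\Big)(\mu)+O(\ep).
\end{equation}

\emph{Step 2: passage to convex functions.} By \eqref{eq:var}, on at least half of the volume of any cube of
side $\ep$ one has $|\D u_{ji}|\le c/\ep$ for all $i$ and $j$. At such a point, by
\eqref{eq:chain}, the gradients of $g_{j0},v_{j1},\dots,v_{jM}$ are bounded by a constant $L$ for
each $j$ with $U_j(\mu)\ne\varnothing$. Apply Lemma \ref{lem:approx} to all these functions, with
$\eta=\ep^{N+1}$ and with $\delta/((N+1)(M+1))$ in place of $\delta$. This gives at most
$c\ep^{-\delta}$ tuples $(\tilde g,\tilde v_1,\dots,\tilde v_M)$ of $c$-d.c. functions. As $\ep$ is small,
the exceptional sets have total volume less than $\ep^N/4$ and the errors are less than $\ep/2$.
Truncate each $\tilde v_l$ at $\pm2\ep$. This does not change its jet at the points where it
approximates $v_{jl}$.

For each tuple let $w=\tilde g^-+c_0\sum_l(\tilde v_l^++\tilde v_l^-)$, shifted so that $w(0)=0$.
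The functions $w$ and $w+\tilde g+\sum_l\theta_l\tilde v_l$, $|\theta_l|\le c_0$, are convex and
$c$-Lipschitz. Let $c_1=2Mc_0$ and let $c_2$ be a large constant. Define compact convex subsets of
$\R^{N+1}$ by
$$
 A_0=\{\ell\in c_2\B:\ \ell\le w+\tilde g+c_1\ep\},\qquad
 A_1=\{\ell\in c_2\B:\ \ell\le w\},
$$
$$
 A_2=\{(z,s)\in c_2\B:\ s\le-\psi(z)\}.
$$

\emph{Step 3: covering $\Sigma$.} Let $(a,t)\in\Sigma$, with $u$ and $\bar\mu$ as in the statement, and put
$z=V(u)-a$. Choose $\mu\in\bar\mu+[0,\ep]^N$ outside the exceptional sets, such that all the
$\D u_{ji}(\mu)$ exist and are bounded by $c/\ep$, and all the functions $w$ are differentiable at $\mu$.
Then $u\in U_j(\mu)$ for some $j$. By \eqref{eq:jet}, for one of the tuples,
$$
 (V(u),0)=\ell_0-\ell_1+O(\ep),\qquad
 \ell_0=J\Big(w+\tilde g+\sum_l\theta_l\tilde v_l\Big)(\mu),\quad \ell_1=Jw(\mu).
$$
Put $\ell_2=(z,-\psi(z))$ and $\lambda=(\mu,1)$, so that $\langle\lambda,\ell\rangle=\ell(\mu)$. The three
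vectors $\ell_i$ are uniformly bounded, and this fixes $c_2$. A tangent to a convex function is
a minorant, and $|\sum_l\theta_l\tilde v_l|\le c_1\ep$ everywhere. Hence
$\ell_0\in A_0(\lambda,2c_1\ep)$ and $\ell_1\in A_1(\lambda,0)$. Moreover
$\ell_2\in A_2(\lambda,c\ep)$, because $\bar\mu\in\partial_\ep\psi(z)$ and $\mu-\bar\mu=O(\ep)$. It follows that
$$
 (a,t)=\ell_0-\ell_1-\ell_2+O(\ep)\in A_0(\lambda,c\ep)-A'(\lambda,c\ep),
 \qquad A'=A_1+A_2+c_3\ep\B,
$$
for a suitable constant $c_3$. By Lemma \ref{lem:caps}, each tuple accounts for a subset of $\Sigma$
of volume at most $c\ep$. There are at most $c\ep^{-\delta}$ tuples.
\end{proof}

In the rest of this section, $f$ is of class $C^k$ near $Q_0$, with $k\ge n$, and its partial
derivatives of orders $1,\dots,k$ are bounded by $L$ on $Q_0$. The function $\gamma$ is convex and
$1$-Lipschitz. Constants may depend on $n$, $k$ and $L$, but not on $\Y$ or $\gamma$.

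A \emph{scale} is a number $r\in\{1,\frac12,\frac14,\dots\}$. Let $\mathcal D_r$ be the family of the
$r^{-n}$ dyadic cubes $Q=x_Q+rQ_0$ in $Q_0$. For $Q\in\mathcal D_r$ define a linear mapping
$B_Q:\R^N\to\Y$ and a remainder $H_Q$ by
\begin{equation}\label{eq:taylor}
 B_Q\mathbf e_\alpha=\frac{r^{|\alpha|}}{\alpha!}\partial^\alpha f(x_Q),\qquad
 f(x_Q+ru)=f(x_Q)+B_QV(u)+H_Q(u).
\end{equation}
Let $\ep_r$ be the maximum of $\|\partial^\alpha H_Q(u)\|$ over $Q\in\mathcal D_r$, $u\in Q_0$ and
$|\alpha|\le k$. Then $\|B_Q\|\le c$ and $\ep_r=o(r^k)$.

\begin{remark}\label{rem:transfer}
(i) Let $B:\R^N\to\Y$ be linear, $v\in\Y$ and $\psi=\gamma(v+B\,\cdot)$. If
$\lambda\in\partial\gamma(v+Bz+h)$, then $\|\lambda\|\le1$, and the subgradient inequality gives
$B^*\lambda\in\partial_{2\|h\|}\psi(z)$.

(ii) If $\|\lambda\|\le1$, $\mu=B_Q^*\lambda$ and $x=x_Q+ru\in Q$, then \eqref{eq:taylor} gives
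$$
 |\partial^\alpha p_\mu(u)-r^{|\alpha|}\lambda(\partial^\alpha f(x))|\le\ep_r,\qquad 1\le|\alpha|\le k .
$$

(iii) Several sets below consist of those $y$, or $(y,t)$, for which some $x$ in a closed cube and
some $\lambda\in\partial\gamma(f(x)-y)$ satisfy closed conditions. These sets are closed, since the cube
is compact and the dual ball is weak$^*$ compact. This settles all questions of measurability.
\end{remark}

For $Q\in\mathcal D_r$, let $m_{Q,\ep}(y)$ be the measure of the set of all $t\in\R$ such that
$$
  r|\lambda\circ\D f(x)|\le\ep\quad\hbox{and}\quad|t-\phi_y(x)|\le\ep
$$
for some $x\in Q$ and $\lambda\in\partial\gamma(f(x)-y)$.

\begin{lemma}\label{lem:cube}
If $Q\in\mathcal D_r$, $\ep,\delta\in(0,1]$ and $\ep\ge\ep_r$, then for every $y\in\Y$
$$
  \int_W m_{Q,\ep}(y+B_Qa)\,da\le c(n,k,L,\delta)\,\ep^{1-\delta}.
$$
\end{lemma}

\begin{proof}
Let $\psi=\gamma(f(x_Q)-y+B_Q\,\cdot)$, a convex $c$-Lipschitz function. Suppose that $t$ is counted
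in $m_{Q,\ep}(y+B_Qa)$ through $x=x_Q+ru$ and $\lambda$. By \eqref{eq:taylor} and Remark
\ref{rem:transfer}, the vector $\mu=B_Q^*\lambda$ satisfies
$$
 \mu\in\partial_{2\ep}\psi(V(u)-a),\qquad|\nabla p_\mu(u)|\le(1+\sqrt n)\ep,\qquad|t-\psi(V(u)-a)|\le2\ep .
$$
Divide $\psi$, $\mu$ and $t$ by a constant and apply Proposition \ref{pro:poly}.
\end{proof}

It remains to find one measure that is almost invariant under the translations $B_Qa$ for many
cubes at once. Let $Q\subseteq P$, with $P\in\mathcal D_R$, $Q\in\mathcal D_{\theta R}$ and
$x_Q=x_P+Ru_0$. Define a linear mapping $T_{PQ}$ of $\R^N$ by
$V(u_0+\theta u)-V(u_0)=T_{PQ}V(u)$. Then $T_{PQ}T_{QS}=T_{PS}$ for $S\subseteq Q$. Comparing the
expansions \eqref{eq:taylor} for $P$ and $Q$, one finds
\begin{equation}\label{eq:T}
  \|T_{PQ}\|\le c\theta,\qquad\|B_Q-B_PT_{PQ}\|\le c\ep_R .
\end{equation}
Put $\Delta_{Q_0}=B_{Q_0}$, and $\Delta_P=B_P-B_{\hat P}T_{\hat PP}$ if $P$ has dyadic parent $\hat P$. For a
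scale $r$ define
$$
  d(r)=\sum_{R\ge r}(r/R)^{1/2}\sum_{P\in\mathcal D_R}\|\Delta_P\|,
$$
where $R$ runs over scales. For $R<1$ the inner sum is at most $cR^{-n}\ep_{2R}$, which tends to $0$
because $k\ge n$. Hence $d(r)\to0$ as $r\to0$.

\begin{proposition}\label{pro:measure}
Let $\mathcal R$ be a set of scales with $\sum_{r\in\mathcal R}d(r)<\infty$, and let $\varrho>0$. There is a
Radon probability measure $\nu$ on $\Y$, depending only on $f$, $\mathcal R$ and $\varrho$, such that
$\int\|y\|\,d\nu\le N\varrho\sum_{r\in\mathcal R}d(r)$ and
\begin{equation}\label{eq:quasi}
  \int G\,d\nu\le \exp(c/\varrho)\int\!\!\int_WG(y+B_Qa)\,da\,d\nu(y)
\end{equation}
for every Borel function $G\ge0$, every $r\in\mathcal R$ and every $Q\in\mathcal D_r$.
\end{proposition}

\begin{proof}
Let $(h_j)$ list the vectors $(r/R)^{1/2}\Delta_P\mathbf e_\alpha$, where $r\in\mathcal R$, $R\ge r$,
$P\in\mathcal D_R$ and $1\le|\alpha|\le k$. Then $\sum_j\|h_j\|\le N\sum_{r\in\mathcal R}d(r)$. Let $\zeta_j$ be
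independent random variables with density $\frac12\exp(-|t|)$. The series $\varrho\sum_j\zeta_jh_j$
converges absolutely almost surely, in a separable closed subspace of $\Y$. Its law $\nu$ is Radon and has
the stated first moment.

For $Q\in\mathcal D_r$, telescoping gives $B_Q=\sum_{P\supseteq Q}\Delta_PT_{PQ}$. Let $r\in\mathcal R$ and
$a\in W$. By \eqref{eq:T}, $B_Qa$ is a finite sum $\sum_j\beta_jh_j$ with
$$
  \sum_j|\beta_j|\le c\sum_{R\ge r}(r/R)(R/r)^{1/2}\le c .
$$
Shifting each $\zeta_j$ by $\beta_j/\varrho$ changes the joint density of the finitely many variables
involved by a factor of at most $\exp(c/\varrho)$. So
$\int G\,d\nu\le\exp(c/\varrho)\int G(y+B_Qa)\,d\nu(y)$. Integration over $a\in W$ yields \eqref{eq:quasi}.
\end{proof}


\section{Prevalence of regularity and error bounds}

The first main result concerns convex composite functions.

\begin{theorem}[Morse--Sard theorem for convex composite functions]\label{thm:comp}
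Suppose that:

(i) $f:X\to\Y$ is of class $C^n$;

(ii) $\gamma:\Y\to\R$ is convex and Lipschitz.

\noindent Then, for all $y$ outside a Haar null subset of $\Y$, the critical values of
$\phi_y=\gamma(f(\cdot)-y)$ form a Lebesgue null set.
\end{theorem}

Summing Lemma \ref{lem:cube} over all cubes would prove this only for smoothness greater than $n$.
To reach the class $C^n$, it will be shown that few cubes contain a critical pair that is not flat.

\begin{proof}
The set $X$ is a countable union of closed cubes. So it is enough to consider critical pairs with
$x\in Q_0\subseteq X$, and one may assume that $\gamma$ is $1$-Lipschitz. Use the notation of Section 3 with
$k=n$. Choose scales $\theta_i\to0$ so fast that $\mathcal R=\{\theta_i^2,\theta_i^3:i\ge1\}$ satisfies
$\sum_{r\in\mathcal R}d(r)<\infty$. Take $\nu$ from Proposition \ref{pro:measure}, with $\varrho=1$. It suffices to
prove the assertion for $\nu$-almost every $y$. Indeed, $\nu$ does not depend on $\gamma$, so the same
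conclusion then holds for every translate of $\gamma$.

If $(x,\lambda)$ is a critical pair of $\phi_y$ and $x\in Q$, the subgradient inequality gives
\begin{equation}\label{eq:osc}
  0\le\phi_y(x)-\min_Q\phi_y\le\max_{x'\in Q}|\lambda(f(x')-f(x))| .
\end{equation}
Call the pair \emph{flat} if all derivatives of $\lambda\circ f$ of orders $1,\dots,n$ vanish at $x$. For flat
pairs the right side of \eqref{eq:osc} is $o(r^n)$, uniformly over $Q\in\mathcal D_r$. Their values are thus
covered by $r^{-n}$ intervals of length $o(r^n)$. They form a null set for every $y$.

Any other critical pair has a \emph{type} $(j,\kappa)$, with $2\le j\le n$ and $\kappa>0$ rational. This means
that the derivatives of $\lambda\circ f$ of orders $1,\dots,j-1$ vanish at $x$, and some partial derivative of order
$j$ has modulus at least $\kappa$ there. Fix a type. From now on constants may depend on it. Let $m(y)$ be the
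measure of the set of critical values of $\phi_y$ that come from pairs of this type. It remains to show that
$\int m\,d\nu=0$.

Let $E_Q$ be the closed set of those $y$ for which $\phi_y$ has a critical pair of this type with $x\in Q$.
Put $E_Q^+=E_Q+B_QW$.

\emph{Claim.} If $\theta$ is a sufficiently small scale, $R\in\mathcal R$ and $\ep_R\le\theta^2R^j$, then
\begin{equation}\label{eq:few}
  \sum_{Q\in\mathcal D_r}\nu(E_Q^+)\le c\,\theta\,r^{-n},\qquad r=\theta R .
\end{equation}
By \eqref{eq:quasi}, it is enough to show, for fixed $P\in\mathcal D_R$ and $y\in\Y$, that
\begin{equation}\label{eq:fewloc}
  \sum_{Q\in\mathcal D_r,\ Q\subseteq P}\vol\{a\in W:\ y+B_Pa\in E_Q^+\}\le c\,\theta^{1-n}.
\end{equation}
Let $\psi=R^{-j}\gamma(f(x_P)-y+B_P\,\cdot)$. Consider any $(Q,a)$ that occurs in \eqref{eq:fewloc}. Write
$y+B_Pa=y'+B_Qa'$, with $y'\in E_Q$ and $a'\in W$. Choose a critical pair $(x,\lambda)$ of $\phi_{y'}$ of the given
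type, with $x=x_P+Ru\in Q$. Put
$$
  z=V(u)-a+T_{PQ}a',\qquad\mu=R^{-j}B_P^*\lambda .
$$
By \eqref{eq:taylor} and \eqref{eq:T}, $f(x)-y'=f(x_P)-y+B_Pz+O(\ep_R)$. Remark \ref{rem:transfer} then gives
$$
 \mu\in\partial_{c\theta^2}\psi(z),\qquad
 |\partial^\alpha p_\mu(u)-R^{|\alpha|-j}\lambda(\partial^\alpha f(x))|\le\theta^2\quad(1\le|\alpha|\le n).
$$
By the definition of the type, all these derivatives of $p_\mu$ at $u$ are bounded, so $|\mu|\le c$. Also, for some
multi-index $\beta$ with $|\beta|=j-1$,
\begin{equation}\label{eq:hyp}
  |\partial^\beta p_\mu(u)|\le\theta^2,\qquad|\nabla\partial^\beta p_\mu(u)|\ge\kappa-\theta^2 .
\end{equation}

Following Minty's parametrization \cite{Mint62}, sort the pairs $(Q,a)$ into classes according to the cell of
a grid of mesh $\theta$ that contains $z+\mu$. Since $z+\mu$ is bounded, there are at most $c\theta^{-N}$ classes.
Two approximate subgradients as above satisfy $\langle z_1-z_2,\mu_1-\mu_2\rangle\ge-c\theta^2$. Within one
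class, therefore,
$$
  |z_1-z_2|^2+|\mu_1-\mu_2|^2\le|(z_1+\mu_1)-(z_2+\mu_2)|^2+c\theta^2\le c\theta^2 .
$$
Fix a class and one of its vectors $\mu_0$. Let $Q$ occur in this class. By \eqref{eq:hyp}, and because $\theta$ is
small, for some $\beta$ one has $|\partial^\beta p_{\mu_0}|\le c\theta$ and
$|\nabla\partial^\beta p_{\mu_0}|\ge\kappa/2$ on the whole cube $(Q-x_P)/R$, whose volume is $\theta^n$. By \eqref{eq:var},
at most $c\theta^{1-n}$ cubes occur in the class. For a given class and a given $Q$, the point
$a=V(u)-z+O(\theta)$ ranges over a set of diameter at most $c\theta$. So the left side of \eqref{eq:fewloc} is at most
$c\,\theta^{-N}\theta^{1-n}\theta^N$. This proves the claim.

\emph{Case $j=n$.} By \eqref{eq:osc}, the values coming from one cube $Q\in\mathcal D_r$ lie in an interval of length
$cr^n$. Given a small $\theta$, choose $R\in\mathcal R$ with $\ep_R\le\theta^2R^n$ and put $r=\theta R$. Then \eqref{eq:few} yields
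$$
  \int m\,d\nu\le cr^n\sum_{Q\in\mathcal D_r}\nu(E_Q)\le c\theta .
$$
Now let $\theta\to0$.

\emph{Case $j<n$.} Take $\theta=\theta_i$, $R=\theta^2$, $r=\theta^3$ and $\ep=r^n$. For large $i$ one has
$\ep_R\le R^n\le\theta^2R^j$ and $\ep_r\le\ep$. Clearly $m\le\sum_{Q\in\mathcal D_r}1_{E_Q}m_{Q,\ep}$. If $a\in W$ and
$y+B_Qa\in E_Q$, then $y\in E_Q^+$. Hence \eqref{eq:quasi} and Lemma \ref{lem:cube} give
$$
  \int1_{E_Q}m_{Q,\ep}\,d\nu\le c\,r^{n(1-\delta)}\,\nu(E_Q^+).
$$
By \eqref{eq:few}, $\int m\,d\nu\le c\,\theta\,r^{-n\delta}=c\,\theta^{1-3n\delta}$. Choose $\delta=1/(6n)$ and let
$i\to\infty$.
\end{proof}

To pass to the inclusion \eqref{eq:cone}, associate with a closed convex set $C\subseteq\Y$ and a vector $e\in\Y$ the
set
$$
  \Lambda_e=\{(z,\lambda):\ z\in C,\ \lambda\in N_C(z),\ \|\lambda\|\le1,\ \lambda(e)=-1\}.
$$
If $\Lambda_e\ne\varnothing$, put $\gamma_e(v)=\sup_{(z,\lambda)\in\Lambda_e}\lambda(v-z)$. This function is convex,
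$1$-Lipschitz and nonpositive on $C$. It satisfies
\begin{equation}\label{eq:gamma}
 \gamma_e(v-te)=\gamma_e(v)+t,\qquad\hbox{and}\qquad
 \gamma_e(z)=0,\ \ \lambda\in\partial\gamma_e(z)\ \hbox{ for all }(z,\lambda)\in\Lambda_e .
\end{equation}
Suppose that $C\ne\Y$ is a cone and $e+\B\subseteq C$. Then every $\lambda$ in the polar cone satisfies
$\|\lambda\|\le-\lambda(e)$. So every nonzero normal to $C$ has a positive multiple that occurs in $\Lambda_e$. By the
bipolar theorem, $C=\{\gamma_e\le0\}$. In this case $\gamma_e$ is the usual Gerstewitz scalarization.

\begin{theorem}[Sard theorem for convex constraints]\label{thm:sard}
Let $C\subseteq\Y$ be closed and convex. Suppose that:

(i) $f:X\to\Y$ is of class $C^n$;

(ii) $C$ is a cone with nonempty interior, or $\Y$ is separable.

\noindent Then $\Crit(f,C)$ is Haar null and meagre.
\end{theorem}

\begin{proof}
Countably many sets $\Lambda_e$ contain, up to positive multiples, all nonzero normals to $C$. In the first case
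of (ii), one vector $e$ with $e+\B\subseteq C$ is enough. In the second case, let $e$ run over a countable dense set,
since each $\lambda\ne0$ satisfies $-\lambda(e)\ge\|\lambda\|$ for one such $e$. By \eqref{eq:gamma}, $\Crit(f,C)$ is
covered by the corresponding sets
$$
  S_e=\{y:\ 0\hbox{ is a critical value of }\gamma_e(f(\cdot)-y)\}.
$$
Each $S_e$ is a countable union of closed sets. By \eqref{eq:gamma}, $y+te\in S_e$ if and only if $-t$ is a critical
value of $\gamma_e(f(\cdot)-y)$. Let $\nu$ vanish on all translates of the exceptional set of Theorem \ref{thm:comp} for
$\gamma_e$. By Fubini's theorem, the convolution of $\nu$ with the uniform measure on the segment $[0,e]$ vanishes on all
translates of $S_e$. So $S_e$ is Haar null. Its closed subsets have empty interior, so it is also meagre.
\end{proof}

For $\Y=\R$ and $C$ a half-line, this is Morse's theorem. If $C$ has positive codimension in $\R^m$, less smoothness is
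needed, just as in Sard's theorem.

\begin{theorem}[Finite-dimensional case]\label{thm:fin}
Let $C\subseteq\R^m$ be a nonempty closed convex set whose affine hull has codimension $p$. Let $f:X\to\R^m$ be of class
$C^k$, where $k=n$ if $p=0$ and $k=\max\{1,n-p+1\}$ if $p\ge1$. Then, for Lebesgue almost every $y\in\R^m$, Robinson's
constraint qualification holds at every solution of $f(x)-y\in C$.
\end{theorem}

\begin{proof}
For $p=0$ this is Theorem \ref{thm:sard}. Let $p\ge1$. After an affine change of coordinates,
$C=\{0\}\times C'\subseteq\R^p\times\R^{m-p}$ and $f=(f_1,f_2)$. By Sard's theorem, almost every $y_1$ is a regular value
of $f_1$. For such $y_1$, the set $M=f_1^{-1}(y_1)$ is empty or a $C^k$ manifold of dimension $n-p$.

Let $(y_1,y_2)$ be critical, with solution $x$ and normal $(\lambda_1,\lambda_2)$. Since $\D f_1(x)$ is onto, $\lambda_2\ne0$.
Moreover $\lambda_2\circ\D f_2(x)$ vanishes on the tangent space to $M$. If $n>p$, Theorem \ref{thm:sard}, applied to $f_2$
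and $C'$ in countably many charts of $M$, shows that such $y_2$ form a null set. If $n=p$, then $M$ is countable and $y_2$ lies in
the null set $f_2(M)-\partial C'$. As $\Crit(f,C)$ is $\sigma$-compact, Fubini's theorem completes the proof.
\end{proof}

Error bounds are considered next. Let $C\ne\Y$ be a closed convex cone with $e+\B\subseteq C$, and let
$\phi_y=\gamma_e(f(\cdot)-y)$. Denote by $S(y)=\{\phi_y\le0\}$ the solution set of \eqref{eq:cone}. For $x\in S(y)$ put
$$
  \sigma(x,y)=\min\{|\lambda\circ\D f(x)|:\ \lambda\in N_C(f(x)-y),\ \lambda(e)=-1\},\qquad\min\varnothing=+\infty .
$$
Thus $y$ is noncritical if and only if $\sigma(x,y)>0$ for all $x\in S(y)$. The following standard fact
(compare \cite{Robi76}) is included in order to identify the constant.

\begin{lemma}\label{lem:eb}
Let $f$ be of class $C^1$, $\bar x\in S(\bar y)$ and $0<\tau<\sigma(\bar x,\bar y)$. Then
$$
  \dist(x,S(y))\le\tau^{-1}\max\{\phi_y(x),0\}\qquad\hbox{for all $(x,y)$ near $(\bar x,\bar y)$}.
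$$
\end{lemma}

\begin{proof}
This is clear if $\phi_{\bar y}(\bar x)<0$. Otherwise, the functionals in the definition of $\sigma(\bar x,\bar y)$ form the
set $\partial\gamma_e(f(\bar x)-\bar y)$. Separation in $\R^n$ gives a unit vector $v$ with
$\lambda(\D f(\bar x)v)<-\tau$ for all of them. By weak$^*$ compactness, $\lambda(\D f(x)v)<-\tau$ for all
$\lambda\in\partial\gamma_e(f(x)-y)$ and all $(x,y)$ near $(\bar x,\bar y)$. So, for $(x,y)$ in a smaller neighbourhood and $r$ in some interval $[0,r_0]$,
\begin{equation}\label{eq:decr}
  \phi_y(x+rv)\le\phi_y(x)-\tau r .
\end{equation}
If $\phi_y(x)>0$, take $r=\phi_y(x)/\tau$.
\end{proof}

\begin{theorem}[Prevalence of error bounds]\label{thm:GE}
Let $\Omega$ be any nonempty set and let $F_b$ be given by \eqref{eq:Fb}. Let $\mathcal B$ be a closed subspace of
$\ell^\infty(\Omega,\Y)$ that contains the constant functions. Suppose that:

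(i) $C\subseteq\Y$ is a closed convex cone with nonempty interior;

(ii) $x\mapsto g(\cdot,x)$ is a mapping of class $C^n$ from $X$ into $\mathcal B$.

\noindent Then every $\bar b$ outside a Haar null and meagre subset of $\mathcal B$ has the following property. For each
$\bar x\in\Sol(F_{\bar b},C)$ there is $\tau>0$ such that
$$
  \dist(x,\Sol(F_b,C))\le\frac{\exc(F_b(x),C)}{\tau}\qquad\hbox{for all $(x,b)$ near $(\bar x,\bar b)$}.
$$
\end{theorem}

\begin{proof}
One may assume that $C\ne\Y$. Choose $e$ with $e+\B\subseteq C$. The cone
$\mathcal C=\{b\in\mathcal B:b(\Omega)\subseteq C\}$ contains the unit ball centred at the constant function $e$. If
$t>\exc(b(\Omega),C)$, then $b+te\in\mathcal C$. So the scalarization of $\mathcal C$ satisfies
$\gamma_e(b)\le\exc(b(\Omega),C)$. Now apply Theorem \ref{thm:sard} and Lemma \ref{lem:eb} to $f(x)=g(\cdot,x)$ and $\mathcal C$.
\end{proof}

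Hypothesis (ii) holds, with $\mathcal B$ the space of continuous functions, if $\Omega$ is compact and the derivatives
$\partial_x^\alpha g$, $|\alpha|\le n$, are jointly continuous.

\begin{remark}
(i) In the terminology of \cite{Uder19}, inequality \eqref{eq:decr} says that $\phi_{\bar y}$ is metrically
$(-\infty,0]$-increasing around $\bar x$, with constant $1+\tau$. So, for prevalent right-hand sides, the scalarized problem
is metrically increasing around every solution at which the constraint is active.

(ii) Hypothesis (i) of Theorem \ref{thm:GE} is implicit in the local theory of \cite{Uder19}. Suppose that $F$ has nonempty values and is
metrically $C$-increasing around a solution. Then some ball of radius $ar$, with $a>1$, lies within distance $r$ of $C$. By
separation, the concentric ball of radius $(a-1)r$ lies in $C$.
\end{remark}

With slightly more smoothness, the constant $\tau$ can be estimated.

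\begin{theorem}[Dimension-free tail estimate]\label{thm:tail}
Let $k\ge n$, $k<s\le k+1$ and $\varrho>0$. Suppose that $f$ is of class $C^k$ near $Q_0=[0,1]^n$ and that, on $Q_0$:

(i) its partial derivatives of orders $1,\dots,k$ are bounded by $L$;

(ii) those of order $k$ are H\"older continuous with exponent $s-k$ and constant $L$.

\noindent Then there is a random vector $\xi$ in $\Y$, with $\mathbb E\|\xi\|\le\varrho$, that has the following property. Let $t$ be
uniform on $[0,\varrho]$ and independent of $\xi$. For every closed convex cone $C\ne\Y$, every $e$ with $e+\B\subseteq C$ and every
$y_0\in\Y$, the right-hand side $y=y_0+\xi+te$ satisfies
$$
 \mathbb P\big\{\sigma(x,y)\le\tau\ \hbox{ for some }x\in S(y)\cap Q_0\big\}\le c\,\tau^{\frac{s-n}{s-1}-\delta}
$$
for all $\tau,\delta\in(0,1]$. The constant $c$ depends only on $n$, $s$, $L$, $\varrho$ and $\delta$.
\end{theorem}

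\begin{proof}
Now $\ep_r\le c_0r^s$ for some $c_0\ge1$. So the sum of $d(r)$ over all scales is at most $c\sum_RR^{s-n}\le c$. Apply
Proposition \ref{pro:measure} to the set of all scales, with a small multiple of $\varrho$ in place of $\varrho$, and let $\xi$ have law $\nu$.

One may assume that $\tau$ is small. Choose a scale $r$ with $(r/2)^{s-1}<\tau\le r^{s-1}$, and put $\ep=c_0r^s$. By
\eqref{eq:gamma}, on the event in the statement the number $-t$ is counted in $m_{Q,\ep}(y_0+\xi)$ for some
$Q\in\mathcal D_r$. By \eqref{eq:quasi} and Lemma \ref{lem:cube}, the probability of this event is at most
$$
  \varrho^{-1}\sum_{Q\in\mathcal D_r}\mathbb E\,m_{Q,\ep}(y_0+\xi)\le c\,r^{-n}r^{s(1-\delta')}.
$$
It remains to take $\delta'=\delta(s-1)/s$.
\end{proof}

Outside this event, Lemma \ref{lem:eb} gives an error bound with constant $1/\tau$ around every solution in $Q_0$. The exponent
$(s-n)/(s-1)$ is the one that Yomdin's theorem \cite{Yomd83} gives for a single inequality. Infinitely many constraints and an
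arbitrary cone therefore cost only an arbitrarily small loss in the exponent.

The following example shows that constant right-hand sides are not enough in Theorem \ref{thm:GE}, even for quadratic data.

\begin{example}\label{ex:whitney}
By Whitney's construction \cite{Whit35}, there are $w\in C^2(\R^3)$ and a compact set $\Omega\subseteq\R^3$ such that
$\nabla w=0$ on $\Omega$ and $w(\Omega)\supseteq[0,1]$. Choose $L>0$ with $|w(\omega)-w(\omega')|\le L|\omega-\omega'|^2$ on
$\Omega$. Let $C=(-\infty,0]$ and
$$
  g(\omega,x)=w(\omega)-L|x-\omega|^2 .
$$
Then $\max_\omega g(\omega,x)=w(x)$ for $x\in\Omega$. Let $b$ be any constant in $[0,1)$. Take $x_i\in\Omega$ with $w(x_i)>b$,
$w(x_i)\to b$ and $x_i\to\bar x$. The point $\bar x$ is a solution, and $\exc(F_b(x_i),C)=w(x_i)-b$. The constraint with
$\omega=x_i$ forces
$$
  \dist(x_i,\Sol(F_b,C))\ge\sqrt{(w(x_i)-b)/L}.
$$
So no linear error bound holds around $\bar x$. The example also shows that Theorem \ref{thm:comp} cannot hold for every $y$
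when $n\ge3$. For $n=2$ it does hold for every $y$, by the Morse--Sard theorem for d.c. functions in the plane \cite{PavZaj06}.
\end{example}


\section{Applications to optimization}

In this section $\Omega$ is a compact space, the derivatives $\partial_x^\alpha g$, $|\alpha|\le n$, are jointly continuous, and
$b$ ranges over the continuous functions on $\Omega$. In both results the exceptional set of right-hand sides does not depend on
the objective function.

\subsection{Multipliers in semi-infinite programming}

Let $g$ be real-valued and consider the problem
$$
  \min\varphi(x)\quad\hbox{ subject to }\quad g(\omega,x)\le b(\omega),\ \ \omega\in\Omega .   \leqno ({\rm SIP}_b)
$$
Denote by $\Omega(x)$ the set of indices that are active at a feasible point $x$.

\begin{theorem}
For all $b$ outside a Haar null and meagre set, the extended Mangasarian--Fromovitz condition
$$
  0\notin{\rm conv}\,\{\nabla_xg(\omega,x):\ \omega\in\Omega(x)\}
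$$
holds at every feasible point. For such $b$, every local solution $\bar x$ of $({\rm SIP}_b)$, with any objective $\varphi$ of class $C^1$, satisfies
$$
  \nabla\varphi(\bar x)+\sum_i\lambda_i\nabla_xg(\omega_i,\bar x)=0
$$
for finitely many $\omega_i\in\Omega(\bar x)$ and $\lambda_i\ge0$.
\end{theorem}

\begin{proof}
Suppose that a convex combination $\sum_i\theta_i\nabla_xg(\omega_i,x)$, with $\omega_i\in\Omega(x)$, vanishes. The functional
$v\mapsto\sum_i\theta_iv(\omega_i)$ is then a nonzero normal to the cone of nonpositive functions at $g(\cdot,x)-b$, and it annihilates the
derivative of $x\mapsto g(\cdot,x)$. So $b$ is critical, and Theorem \ref{thm:sard} gives the first assertion. The second follows from the
Fritz John conditions \cite{HetKor93}, in which the multiplier of $\nabla\varphi(\bar x)$ can no longer vanish.
\end{proof}

\subsection{Penalization in robust optimization}

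Let $C\subseteq\Y$ be a closed convex cone with nonempty interior and consider the problem
$$
  \min\varphi(x)\quad\hbox{ subject to }\quad F_b(x)\subseteq C .   \leqno (\mathcal P_b)
$$
In \cite{Uder19} the excess is shown to be an exact penalty under metric $C$-increase. For prevalent $b$ no regularity
hypothesis is needed.

\begin{theorem}[Exact penalization]
For all $b$ outside a Haar null and meagre set the following holds. If $\varphi$ is locally Lipschitz and $\bar x$ is a local
solution of $(\mathcal P_b)$, then $\bar x$ is an unconstrained local minimizer of
$$
  \varphi(x)+\ell\,\exc(F_b(x),C)
$$
for all sufficiently large $\ell$.
\end{theorem}

\begin{proof}
Take $b$ and $\tau$ as in Theorem \ref{thm:GE}, and let $\beta$ be a Lipschitz constant of $\varphi$ near $\bar x$. For $x$ near
$\bar x$, let $z$ be a feasible point nearest to $x$. Since $|z-\bar x|\le2|x-\bar x|$,
$$
  \varphi(\bar x)\le\varphi(z)\le\varphi(x)+\beta|x-z|\le\varphi(x)+\frac{\beta}{\tau}\exc(F_b(x),C).
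$$
So every $\ell\ge\beta/\tau$ has the required property.
\end{proof}

If $x\mapsto g(\cdot,x)$ satisfies the hypotheses of Theorem \ref{thm:tail}, the penalty parameter can be fixed in advance. After the
random perturbation of that theorem, with probability at least $1-c\,\tau^{(s-n)/(s-1)-\delta}$, the value $\ell=\beta/\tau$ is exact at
all local solutions in $Q_0$ for all $\beta$-Lipschitz objectives. The constant $c$ does not depend on the cone or on the set of scenarios.


\end{document}
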